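# What a Fixed Number of Neighbors Can Estimate: A Sharp Efficiency Bound for Partial Linear and Related Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In many semiparametric models the distribution of an observation given $K$ covariates $Z$ depends on a common parameter $\beta$ and an unknown function of $Z$. Estimators with a fixed number of neighbors avoid choosing a smoothing parameter for that function. This paper determines when such estimators exist and how precise they can be. We consider estimating equations in which each unit contributes one term involving $M$ neighbors, with neighbors and bounded weights chosen from the covariates. For smooth parametric families and atomless $Z$ we derive a lower bound on the variance. It is computed from the moment conditions of a fixed effects panel with $M+1$ periods. If these conditions vary smoothly with $\beta$ and the unknown function has smoothness above $K/4$, the bound can be approached arbitrarily closely, in any dimension, with constants that do not depend on the sample size. In the normal partial linear model the bound is $1+1/(M(M+1))$ times the semiparametric efficiency bound. In binary choice models with a binary regressor and an analytic link $F(u)$, a fixed number of neighbors suffices at generic parameter values if $F$ is an algebraic function of $u$ or of $e^{cu}$. Otherwise no fixed number suffices, except at countably many $\beta$. The logit is of the first kind and the probit of the second.

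**JEL Classification:** C14, C23, C25.

**Keywords:** *Nearest Neighbor Estimation, Partial Linear Model, Efficiency Bound, Fixed Effects, Binary Choice*

## 1 Introduction

Many semiparametric models describe the data through a parameter $\beta$ that is the same for all units and a nuisance parameter that changes smoothly with a vector of covariates $Z$. The best known example is the partial linear model of Robinson (1988),

$$\mathbb{E}[Y|X,Z]=X'\beta+g(Z).$$

Another is its binary choice counterpart, $\Pr(Y=1|X,Z)=F(X'\beta+g(Z))$.

One way to handle $g$ is to estimate it consistently. This leads to root-$N$ consistent and often efficient estimators (Robinson, 1988; Severini and Staniswalis, 1994). With undersmoothing and sample splitting, smoothness above $K/4$ is enough for the closely related expected conditional covariance, where $K$ is the dimension of $Z$ (Newey and Robins, 2018; McClean et al., 2024). For that functional the threshold cannot be lowered (Robins et al., 2009). All these methods need a bandwidth or a number of series terms that changes with the sample size $N$.

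The other way is to compare each unit with a fixed number $M$ of neighbors. With a scalar covariate, Yatchew (1997) uses the optimal difference sequences of Hall, Kay and Titterington (1990) to obtain a variance of $1+1/(2M)$ times the efficiency bound. In higher dimensions such comparisons are too biased. Imbens and Porter (2005) remove the bias by fitting polynomials of degree about $K/2$ through neighbors selected to keep the interpolation weights bounded. They put this forward as a route to semiparametric estimation without smoothing parameters. Holzmann and Meister (2024) and Viel (2026) obtain root-$N$ rates for related local polynomial matching estimators. Particular estimators of this type are known to be inefficient (Abadie and Imbens, 2006), and efficiency is restored by letting $M$ grow (Wang, Brown and Cai, 2011; Lin, Ding and Han, 2023).

This literature proceeds one estimator at a time. It does not say which models can be handled with a fixed number of neighbors, or how much of the efficiency loss is unavoidable. We answer both questions for estimating equations that may be nonlinear, may contain finitely many auxiliary parameters, and may select their neighbors and bounded weights from $Z_1,\dots,Z_N$ in any way. There are four results.

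1. **A bound.** For smooth parametric families and atomless $Z$ there is an information matrix $\bar I_M$ whose inverse bounds the variance of every such estimator. If $\bar I_M$ is singular, none exists (Theorem 3.1).
2. **Sharpness.** If the moment conditions that define $\bar I_M$ vary smoothly with $\beta$, and the nuisance function has smoothness above $K/4$, the bound can be approached arbitrarily closely. This holds for every distribution of $Z$ on the unit cube (Theorems 3.2 and 3.3). Removing the bias thus takes no additional neighbors per term and arbitrarily little additional variance.
3. **The partial linear model.** Under normality the bound is $1+1/(M(M+1))$ times the semiparametric bound. The same variance is approached under homoskedasticity without normality, if the smoothness of $g$ and of $\mathbb{E}[X|Z]$ add up to more than $K/2$ (Theorem 4.1).
4. **Binary choice.** For a binary regressor we classify the analytic links that allow a fixed number of neighbors at generic parameter values (Theorem 5.1). The logit does, and so does Student's $t$ with even degrees of freedom. The probit does not, and neither does Student's $t$ with odd degrees of freedom.

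The bound comes from an analogy with panel data. Honoré and Powell (2005) used this analogy to turn fixed effects estimators into kernel-weighted estimators for partial linear models. We prove a converse: every estimator in our class contains a panel moment condition. Such conditions are studied by Kumon and Amari (1984) and Bonhomme (2012). For binary panels Chamberlain (2010) singles out the logit when there are two periods, and Davezies, D'Haultfœuille and Mugnier (2023) find further links with more periods. Our construction combines the bounded interpolation weights of Imbens and Porter with minimum variance designs for incomplete U-statistics (Blom, 1976; Lee, 1982). It also uses the idea of Newey and Robins (2018) that nuisance estimates from disjoint samples leave only a product of biases.

## 2 The Scalar Covariate Case

A simple calculation shows where the bound comes from. Let $X$ and $Z$ be scalar, with $X=m(Z)+\xi$ and $Y=X\beta+g(Z)+\varepsilon$, where $\xi$, $\varepsilon$ and $Z$ are independent. Sort the units by $Z$. Differencing estimators have the form

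$$\hat\beta=\sum_{i,j}a_{ij}X_iY_j\Big/\sum_{i,j}a_{ij}X_iX_j,$$

where $a_{ij}$ is zero unless $i$ and $j$ are close, and the rows and columns of $(a_{ij})$ sum to zero. Normalize the trace to $N$. The leading term of $\hat\beta-\beta$ is $\sum a_{ij}\xi_i\varepsilon_j/(N\,\mathbb{V}(\xi))$. Its variance, relative to the efficiency bound, is $N^{-1}\sum a_{ij}^2$.

The diagonal contributes at least one to this ratio. The off-diagonal entries add up to $-N$. If at most $pN$ of them are nonzero, the Cauchy-Schwarz inequality gives

$$\frac1N\sum_{i,j}a_{ij}^2\ \ge\ 1+\frac1p. \tag{2.1}$$

Windows of $M+1$ consecutive units have $p=2M$, which gives Yatchew's factor. But consecutive windows cover the same pairs many times, and $N$ sets of size $M+1$ can cover up to $M(M+1)N$ ordered pairs.

For $M=3$, for example, group unit $i$ with units $i+1$, $i+4$ and $i+6$. No pair then occurs twice. Regressing $Y$ on $X$ in deviations from the means of these sets gives, apart from end effects, equality in (2.1) with $p=12$. The excess variance is half that of optimal third order differencing.

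This leaves three questions. Could nonlinear estimators, or estimators with fitted auxiliary parameters, do better? Does the same variance remain attainable in higher dimensions, where the bias has to be removed? And what replaces (2.1) when $g$ cannot be differenced out?

## 3 An Efficiency Bound for Estimators with a Fixed Number of Neighbors

### 3.1 Definitions

We observe a random sample $(O_i,Z_i)$, $i=1,\dots,N$, with $Z_i\in[0,1]^K$ and $O_i$ a random vector. In the examples $O_i=(X_i,Y_i)$. Fix $M\ge1$ and write $T=M+1$.

**Assumption 3.1** (MODEL)
*Given $Z=z$, $O$ has density $f(o|\beta,\alpha(z))$ with respect to a probability measure $\nu$. Here $\beta$ lies in an open subset of $\mathbb{R}^L$, and $\alpha(\cdot)$ is continuous with values in an open convex Euclidean set $\mathcal A$. The density $f(o|\beta,a)$ is positive and infinitely differentiable in $(\beta,a)$. On compact parameter sets, $f$ and each of its derivatives are bounded uniformly in $o$, and the Fisher information is bounded.*

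The true values are $\beta_0$ and $\alpha_0(\cdot)$. Let $\mathcal D$ consist of $Z_1,\dots,Z_N$ and any randomization that is independent of the data.

For each unit $i$, let $S_i$ list $i$ and $M$ other distinct units, and let $\psi_i(o_0,\dots,o_M;\theta)$ be a function with as many components as $\theta=(\beta,\gamma)$. The vector $\gamma$ holds auxiliary parameters and may be absent. Both $S_i$ and $\psi_i$ may depend on $N$ and $\mathcal D$. The estimator solves

$$G_N(\theta)=\frac1N\sum_{i=1}^N\psi_i(O_{S_i};\theta)=0. \tag{3.1}$$

Let $\Delta_i$ be the diameter of $\{Z_j:j\in S_i\}$, and put $\rho(\beta,\alpha)=|\beta-\beta_0|+\mathbb{E}|\alpha(Z)-\alpha_0(Z)|$.

**Definition 3.1** ($M$-NEIGHBOR ESTIMATOR)
*Equation (3.1) defines an $M$-neighbor estimator at $(\beta_0,\alpha_0)$ if the following hold for some $\theta_0=(\beta_0,\gamma_0)$.*

*(a) The neighbors are close: $N^{-1}\sum_i\mathbb{E}\Delta_i\to0$.*

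*(b) The weights are bounded: on a fixed ball around $\theta_0$, $\psi_i$ is twice continuously differentiable in $\theta$. The function and these derivatives have an envelope $\bar\psi_i(o_0,\dots,o_M)$ with $\mathbb{E}[\int\bar\psi_i^2d\nu^T|Z_i]\le C$ for all $i$ and $N$.*

*(c) For large $N$, $\Gamma_N=\mathbb{E}[\partial G_N(\theta_0)/\partial\theta']$ has a bounded inverse.*

*(d) The equation is centered in the limit: $\mathbb{E}G_N(\theta_0)\to0$, and for every $\beta$ near $\beta_0$ and every infinitely differentiable $\alpha(\cdot)$ there is a $\gamma(\beta,\alpha)$ with $\mathbb{E}_{\beta,\alpha}G_N(\beta,\gamma(\beta,\alpha))\to0$. Moreover, $\gamma(\beta,\alpha)\to\gamma_0$ when $\rho(\beta,\alpha)\to0$ with the values of $\alpha$ confined to a compact set.*

The definition covers differencing estimators and the estimator of Imbens and Porter. Through $\gamma$ it also covers versions with a parametric first step, such as a regression adjustment of fixed dimension.

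We measure precision by the sandwich variance. Let $V_N$ be the $\beta$-block of $\Gamma_N^{-1}\Omega_N\Gamma_N^{-1\prime}$, where $\Omega_N=N\,\mathbb{E}[\mathbb{V}(G_N(\theta_0)|\mathcal D)]$. Using the unconditional variance, or adding the squared bias, would only make this larger.

Now suppose that a unit had $M$ exact matches. We would then observe $T$ independent draws $O_0,\dots,O_M$ from $f(\cdot|\beta,a)$, which is a panel with fixed effect $a$. Its moment conditions are

$$\Psi(\beta)=\{\psi\in L^2(\nu^T):\ \psi\text{ is symmetric and }\mathbb{E}_{\beta,a}\psi=0\text{ for all }a\in\mathcal A\}.$$

For symmetric $\psi$ and $\chi$ define, with covariances computed under $(\beta,a)$,

$$D_a(\psi)=\frac{\partial}{\partial b}\mathbb{E}_{b,a}\psi\Big|_{b=\beta},\qquad
\langle\psi,\chi\rangle_a=\mathrm{Cov}(\psi,\chi)+MT\,\mathrm{Cov}\big(\mathbb{E}[\psi|O_0],\mathbb{E}[\chi|O_0]\big).$$

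Write $\psi=\mathbb{E}\psi+\sum_{U\ne\emptyset}\psi_{(|U|)}(O_U)$ for the decomposition of Hoeffding (1948), where $U$ runs over subsets of $\{0,\dots,M\}$. Then

$$\langle\psi,\psi\rangle_a=T^2\,\mathbb{E}\psi_{(1)}^2+\sum_{k=2}^T\binom Tk\mathbb{E}\psi_{(k)}^2. \tag{3.2}$$

This is the variance per term when every unit appears in $T$ terms and no pair appears in two.

The $M$-neighbor information is defined by

$$c'I_M(\beta,a)c=\sup_{\psi\in\Psi(\beta)}\big\{2c'D_a(\psi)-\langle\psi,\psi\rangle_a\big\},\qquad \bar I_M=\mathbb{E}\big[I_M(\beta_0,\alpha_0(Z))\big]. \tag{3.3}$$

The supremum is the squared norm of the linear functional $c'D_a$, so it is a quadratic form in $c$. It is at most the Fisher information, because $D_a(\psi)$ is $T$ times the covariance of $\psi_{(1)}$ with the score for $\beta$. As a supremum of continuous functions it is measurable in $a$.

### 3.2 The Bound

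**Theorem 3.1** (EFFICIENCY BOUND)
*Suppose Assumption 3.1 holds and the distribution of $Z$ has no atoms. If an $M$-neighbor estimator exists at $(\beta_0,\alpha_0)$, then $\bar I_M$ is nonsingular, and every such estimator satisfies*

$$\liminf_{N\to\infty}v'V_Nv\ \ge\ v'\bar I_M^{-1}v\qquad\text{for all }v\in\mathbb{R}^L.$$

**Proof:** See Appendix.

We have $\mathbb{V}(\psi)\le\langle\psi,\psi\rangle_a\le T\,\mathbb{V}(\psi)$. Hence $\bar I_M$ is singular exactly when the moment conditions of the panel carry no information about some direction of $\beta$.

The efficiency loss has a simple form. Let $\ell$ be the residual from projecting the score for $\beta$ on the score for $a$, and let $\bar\ell=T^{-1}\sum_l\ell(O_l)$. For $\psi\in\Psi(\beta)$ the function $\psi_{(1)}$ is orthogonal to the score for $a$, so $D_a(\psi)=\langle\psi,\bar\ell\rangle_a$. Completing the square in (3.3) gives

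$$c'\big(\mathbb{E}[\ell\ell']-I_M(\beta,a)\big)c=\inf_{\psi\in\Psi(\beta)}\langle\psi-c'\bar\ell,\psi-c'\bar\ell\rangle_a .$$

The loss is the squared distance from the efficient score to the moment conditions of the panel. When likelihood ratios are square integrable, it is zero for all $c$ only if $\ell$ has mean zero at every value of the fixed effect. In that case $\ell$ is itself a moment condition, and it uses no neighbors.

### 3.3 Feasibility

We now select neighbors so that (3.2) is nearly attained. Let $P=\lfloor K/2\rfloor$, and let $h(z)$ be the vector of the $J=(K+P)!/(K!P!)$ monomials of degree at most $P$. The construction has one free integer $n$, which determines

$$q=2^{T},\qquad \tau=\frac{1}{2nqT^2J^{T+1}},\qquad R=q(2/\tau)^J+J,\qquad B=R(nq+TJ+1).$$

None of these depends on $N$.

**Blocks.** Take a map of $[0,1]$ onto $[0,1]^K$ that is Hölder continuous with exponent $1/K$, such as Peano's curve (Milne, 1980). Order the units by the first time the curve visits $Z_i$. Cut the list into blocks of $B$ units and drop the remainder. The diameters of the blocks satisfy

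$$\sum_{\text{blocks}}\Delta^K\le C_K. \tag{3.4}$$

**Interpolation sets.** Within a block, select units whose vectors $h(Z_j)$ form a basis for the span of all the vectors in the block. Among such bases take one of maximal volume. Remove these units and repeat with the rest, until $RT+1$ sets have been removed.

For a removed set $\mathbb{M}$ and a remaining unit $x$, write $h(Z_x)=\sum_{j\in\mathbb{M}}\omega_jh(Z_j)$. Let $\omega_{\mathbb{M}}(x)=\sum_j\omega_j\delta_j$, where $\delta_j$ is a unit mass on unit $j$. For signed measures, $\|\cdot\|$ is the sum of the absolute weights.

**Groups.** The weights of a remaining unit on the last removed set lie in $[-1,1]$. Divide the cube of possible weight vectors into boxes of side $\tau$. Form $Rn$ disjoint groups of $q$ remaining units, each group from a single box.

Label the units of a group by the integers modulo $q$. Give unit $i$ the *main set* $\{i+2^l-1:l=0,\dots,M\}$.

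**Clusters.** Divide the groups and the first $RT$ interpolation sets into $R$ disjoint clusters. Each cluster has $n$ groups and $T$ interpolation sets.

**Lemma 3.1** (BOUNDED WEIGHTS)
*These steps can be carried out for all values of $Z_1,\dots,Z_N$. Each unit of a group lies in exactly $T$ main sets, and no pair lies in two. If $x$ and $x'$ belong to the same group and $\mathbb{M}$ is an interpolation set of their cluster, then $\|\omega_{\mathbb{M}}(x)\|\le J$ and $\|\omega_{\mathbb{M}}(x)-\omega_{\mathbb{M}}(x')\|\le J^2\tau$.*

**Proof:** See Appendix.

### 3.4 Bias Reduction

The main sets give the right variance but leave a bias. We remove it with one additional term per cluster.

Let $\mathbb{M}_0,\dots,\mathbb{M}_M$ be the interpolation sets of a cluster. For units $x_0,\dots,x_M$ from one of its groups, with repetitions allowed, put $\omega_l=\omega_{\mathbb{M}_l}(x_l)$. Define a signed measure on $T$-tuples of units by

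$$\Pi(x_0,\dots,x_M)=\sum_{l=0}^M\omega_0\otimes\cdots\otimes\omega_{l-1}\otimes\delta_{x_l}\otimes\omega_{l+1}\otimes\cdots\otimes\omega_M\;-\;M\,\omega_0\otimes\cdots\otimes\omega_M .$$

This measure imitates a unit mass at $(x_0,\dots,x_M)$, with an error that is quadratic in the interpolation errors. It uses only tuples of distinct units, even when the $x_l$ coincide.

For a main set $S=(j_0,\dots,j_M)$, with subscripts read modulo $T$, let

$$\kappa_S=\frac1T\sum_{k=0}^M\big\{\Pi(j_k,\dots,j_k)-\Pi(j_k,j_{k+1},\dots,j_{k+M})\big\}.$$

Let $\kappa_c$ be the sum of $\kappa_S$ over the main sets of cluster $c$.

Say that a function $\mu(z_0,\dots,z_M)$ has *mixed smoothness* $r$ if

$$\Big|\int\mu(z_0,\dots,z_M)\prod_{l\in U}e_l(dz_l)\Big|\le C\Delta^r \tag{3.5}$$

whenever three conditions hold:

- $|U|\ge2$;
- each $e_l$ is a finitely supported signed measure with $\|e_l\|\le J+1$ that integrates polynomials of degree at most $P$ to zero;
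- the supports of the $e_l$ and the points $z_l$, $l\notin U$, lie in a set of diameter $\Delta$.

**Lemma 3.2** (BIAS REDUCTION)
*(i) $\|\kappa_c\|\le1$.*

*(ii) Suppose $\mu$ is symmetric, has mixed smoothness $r$, and vanishes when all its arguments are equal. Then, for a main set $S$ in a block of diameter $\Delta$,*

$$\Big|\mu(Z_S)+\sum_{S'}\kappa_S(S')\mu(Z_{S'})\Big|\le C\Delta^r.$$

**Proof:** See Appendix.

Independently in each cluster, draw one tuple $S_c$ with probabilities $|\kappa_c(\cdot)|/\|\kappa_c\|$. Give it the weight $w_c=\|\kappa_c\|\,\mathrm{sign}\,\kappa_c(S_c)$, and omit it if $\kappa_c=0$. Let $z_c$ be the covariate value of the first unit in the cluster. For a function $\psi(o_0,\dots,o_M;b,z)$ with $L$ components, symmetric in the $o_l$, define

$$G_c(b)=\sum_{S\text{ main in }c}\psi(O_S;b,z_c)+w_c\,\psi(O_{S_c};b,z_c),\qquad G_N(b)=\frac1N\sum_cG_c(b). \tag{3.6}$$

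This has the form (3.1). The tuple $S_c$ contains a unit from an interpolation set, and we assign the extra term to that unit. Units without a term have $\psi_i=0$.

For a root $\hat\beta$ of $G_N$, let $\hat V$ be the sandwich formed from $\partial G_N(\hat\beta)/\partial b'$ and $N^{-1}\sum_cG_c(\hat\beta)G_c(\hat\beta)'$.

A *smooth family* is a family $\psi(\cdot\,;b)\in\Psi(b)$, for $b$ near $\beta_0$, that is twice continuously differentiable in $b$. We require the function and these derivatives to have an envelope in $L^4(\nu^T)$. In (3.6) we use

$$\psi(\cdot\,;b,z)=\sum_{k=1}^{k_0}W_k(z)\,\psi^k(\cdot\,;b), \tag{3.7}$$

with smooth families $\psi^k$ and continuous functions $W_k:[0,1]^K\to\mathbb{R}^L$. With $O_0,\dots,O_M$ independent given $Z$, put

$$\Gamma=\mathbb{E}\Big[\frac{\partial\psi}{\partial b'}(O_0,\dots,O_M;\beta_0,Z)\Big],\qquad
\Omega=\mathbb{E}\big[\langle\psi(\cdot\,;\beta_0,Z),\psi(\cdot\,;\beta_0,Z)'\rangle_{\alpha_0(Z)}\big].$$

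A function has *smoothness* $s$ if its derivatives of order $k=\lceil s\rceil-1$ exist and are Hölder continuous with exponent $s-k$.

**Theorem 3.2** (ASYMPTOTIC NORMALITY)
*Suppose Assumption 3.1 holds, $\alpha_0$ has smoothness $s>K/4$, and $\psi$ has the form (3.7) with $\Gamma$ and $\Omega$ nonsingular. Put $V=\Gamma^{-1}\Omega\Gamma^{-1\prime}$ and let $\delta>0$. For every sufficiently large fixed $n$, equation (3.6) defines an $M$-neighbor estimator, and as $N\to\infty$:*

*(i) with probability approaching one, $G_N$ has a unique root $\hat\beta$ in a fixed neighborhood of $\beta_0$;*

*(ii) $\sqrt N\,\hat V^{-1/2}(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,I)$;*

*(iii) $V_N$ is eventually within $\delta$ of $V$, and so is $\hat V$ with probability approaching one.*

**Proof:** See Appendix.

Call $\beta_0$ *regular* if the values at $\beta_0$ of smooth families are dense in $\Psi(\beta_0)$.

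**Theorem 3.3** (SHARPNESS)
*Suppose Assumption 3.1 holds, $\beta_0$ is regular and $\bar I_M$ is nonsingular. Then $\psi$ in (3.7) can be chosen so that $\Gamma$ and $\Omega$ are nonsingular and $V$ is arbitrarily close to $\bar I_M^{-1}$. If $O$ takes finitely many values, the regular values of $\beta$ contain an open dense set.*

**Proof:** See Appendix.

As with optimal instruments, the best $\psi$ generally depends on $(\beta_0,\alpha_0)$. Theorem 3.2 does not require that it be guessed correctly. In the next model a single choice is best at all parameter values.

## 4 Robinson's Partial Linear Model

Let $Y=X'\beta_0+g(Z)+\varepsilon$ with $\mathbb{E}[\varepsilon|X,Z]=0$. Write $m(z)=\mathbb{E}[X|Z=z]$ and $\xi=X-m(Z)$. Let $\Sigma(z)=\mathbb{V}(X|Z=z)$, $\sigma^2(z)=\mathbb{E}[\varepsilon^2|Z=z]$ and $\bar\Sigma=\mathbb{E}[\Sigma(Z)]$. We use the within-set covariance

$$\psi(O_0,\dots,O_M;b)=\frac1M\sum_{l=0}^M(X_l-\bar X)(Y_l-X_l'b), \tag{4.1}$$

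where $\bar X$ is the mean of $X_0,\dots,X_M$. Equation (3.6) is then linear in $b$.

**Theorem 4.1** (PARTIAL LINEAR MODEL)

*(i) Suppose $\xi\sim\mathcal N(0,\bar\Sigma)$, $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $Z$ are independent, with $\bar\Sigma$ nonsingular and $\sigma^2>0$. Suppose $Z$ has no atoms and $\alpha=(m,g)$ is continuous. Then every $M$-neighbor estimator satisfies*

$$\liminf_{N\to\infty}v'V_Nv\ \ge\ \Big(1+\frac1{M(M+1)}\Big)\sigma^2\,v'\bar\Sigma^{-1}v\qquad\text{for all }v.$$

*(ii) Drop the assumptions of (i), and let $Z$ have any distribution on $[0,1]^K$. Suppose $m$ and $g$ have smoothness $s_1>0$ and $s_2>0$, with $s_1+s_2>K/2$. Suppose $\mathbb{E}[|X|^8+\varepsilon^8|Z]$ is bounded, the functions $\Sigma(z)$, $\sigma^2(z)$ and $\mathbb{E}[\xi\xi'\varepsilon^2|Z=z]$ are continuous, and $\mathbb{E}[\xi\xi'\varepsilon^2]$ is nonsingular. Then for every $M\ge1$, $\delta>0$ and sufficiently large fixed $n$, conclusions (i) to (iii) of Theorem 3.2 hold for (4.1), with*

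$$V=\bar\Sigma^{-1}\Big(\mathbb{E}[\xi\xi'\varepsilon^2]+\frac{\mathbb{E}[\sigma^2(Z)\Sigma(Z)]}{M(M+1)}\Big)\bar\Sigma^{-1}.$$

**Proof:** See Appendix.

Under homoskedasticity this $V$ equals the bound in part (i). With one, two and three neighbors the unavoidable excess variance is $1/2$, $1/6$ and $1/12$ of the semiparametric bound, whatever the dimension of $Z$.

## 5 Application: Binary Choice

Let $X$ and $Y$ be binary, with

$$\Pr(X=1|Z)=\pi(Z),\qquad \Pr(Y=1|X,Z)=F(X\beta+g(Z)).$$

The link $F$ is a known distribution function, real analytic on $\mathbb{R}$ with $F'>0$. The nuisance function $\alpha=(\pi,g)$ is continuous, with $0<\pi<1$. Assumption 3.1 then holds.

Say that $F$ is of *algebraic type* if there is a nonzero polynomial $Q$ with $Q(u,F(u))\equiv0$, or with $Q(e^{cu},F(u))\equiv0$ for some real $c\ne0$.

**Theorem 5.1** (CLASSIFICATION OF LINKS)

*(i) Suppose $Q(F(u),F(u+\beta))\equiv0$ for a nonzero polynomial $Q$ whose degrees in its two arguments add up to at most $M+1$. Then $I_M(\beta,(\pi,u))>0$ for all $u$ outside a discrete set. If there is no such polynomial, $I_M(\beta,\cdot)\equiv0$.*

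*(ii) If $F$ is of algebraic type, there are an $M$ and an open dense set of values $\beta_0$ at which a root-$N$ consistent $M$-neighbor estimator exists, in the sense of Theorem 3.2. This holds whenever $\pi$ and $g$ have smoothness above $K/4$ and $g(Z)$ is not discrete.*

*(iii) If $F$ is not of algebraic type and $Z$ has no atoms, then for all $\beta_0$ outside a countable set no $M$-neighbor estimator exists, for any $M$. This remains true if the neighbors and the functions $\psi_i$ may also depend on $X_1,\dots,X_N$. For the probit it holds at every $\beta_0\neq0$.*

**Proof:** See Appendix.

The second sentence of part (iii) covers estimators that match units with $X=1$ to units with $X=0$.

For the logit, the two success probabilities satisfy $p_1(1-p_0)=e^\beta p_0(1-p_1)$, so one neighbor suffices. Student's $t$ with even degrees of freedom is algebraic in $u$. With two degrees of freedom, for instance, $F(u)=1/2+u/(2\sqrt{2+u^2})$.

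By the Puiseux expansion, a link of algebraic type has tails that are asymptotic to a power of $|u|$ or to an exponential. This rules out the probit and the complementary log-log link. Student's $t$ with odd degrees of freedom has power tails but contains an arctangent, so it is ruled out as well.

The countable exception in part (iii) can be dense. For the complementary log-log link, $1-p_1=(1-p_0)^{e^\beta}$, which is a polynomial relation whenever $e^\beta$ is rational.

## 6 Conclusion

Within the class studied here, a fixed number of neighbors works only when the corresponding short panel has informative moment conditions. The same conditions determine the smallest attainable variance. The dimension of the covariates affects the smoothness that is needed, but not that variance.

The results have three limits. The block size $B$ does not grow with $N$, but it is very large, so the construction establishes sharpness and is not proposed for small samples. The bound does not cover estimators with a random and unbounded number of neighbors. Finally, $\beta$ must be common to all values of $Z$, which excludes averages of heterogeneous treatment effects.

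## Appendix

We write $\varpi$ for any bounded increasing function with $\varpi(\Delta)\to0$ as $\Delta\to0$. The norm of $L^2(\nu^T)$ is $\|\cdot\|_2$, and $f^T_{\beta,a}$ is the joint density of $T$ independent draws.

**Proof of Theorem 3.1:**

Fix $v$. Put $\phi_i=(v',0)\Gamma_N^{-1}\psi_i(\cdot\,;\theta_0)$ and $A=\sum_i\phi_i(O_{S_i})$, so that $v'V_Nv=\mathbb{E}[\mathbb{V}(A|\mathcal D)]/N$. Pass to a subsequence along which this converges to its lower limit.

Let $\phi_i^s$ be the symmetrization of $\phi_i$. By (b), (c) and Jensen's inequality, the functions $N^{-1}\sum_i\mathbb{E}[\phi_i^s|Z_i=z]$ are bounded in $L^2(P_Z\otimes\nu^T)$. Along a further subsequence they converge weakly to a function $\phi_z(o)$ that is symmetric in $o$. Hence, for every bounded $W(z,o)$ that is symmetric in $o$,

$$\frac1N\sum_i\mathbb{E}\int\phi_i\,W(Z_i,\cdot)\,d\nu^T\ \to\ \mathbb{E}\int\phi_Z\,W(Z,\cdot)\,d\nu^T. \tag{A.1}$$

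By (a), (b) and the Cauchy-Schwarz inequality we also have

$$\frac1N\sum_i\mathbb{E}\big[(1+\|\bar\psi_i\|_2)\,\varpi(\Delta_i)\big]\to0. \tag{A.2}$$

*Step 1: Linearization.* Let $\mathcal A_0\subset\mathcal A$ be a compact convex set that contains the range of $\alpha_0$. Take $\beta$ near $\beta_0$ and an infinitely differentiable $\alpha$ with values in $\mathcal A_0$. Write $\rho=\rho(\beta,\alpha)$ and $\theta=(\beta,\gamma(\beta,\alpha))$. Constants below may depend on $\mathcal A_0$ but not on $(\beta,\alpha)$.

The law of $\mathcal D$ does not depend on $(\beta,\alpha)$. Given $\mathcal D$, the density of $O_{S_i}$ is uniformly within $\varpi(\Delta_i)$ of $f^T_{\beta,\alpha(Z_i)}$. That density is in turn within $C(|\beta-\beta_0|+|\alpha(Z_i)-\alpha_0(Z_i)|)$ of $f^T_{\beta_0,\alpha_0(Z_i)}$. By (b), (d) and (A.2),

$$|\mathbb{E}_{\beta,\alpha}G_N(\theta_0)|+|\mathbb{E}_{\beta,\alpha}[\partial G_N(\theta_0)/\partial\theta']-\Gamma_N|\le C\rho+o(1).$$

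For small $\rho$, $\theta$ is close to $\theta_0$ by (d). Expanding $\mathbb{E}_{\beta,\alpha}G_N(\theta)=o(1)$ around $\theta_0$ gives

$$|\Gamma_N(\theta-\theta_0)+\mathbb{E}_{\beta,\alpha}G_N(\theta_0)|\le C|\theta-\theta_0|(\rho+|\theta-\theta_0|)+o(1).$$

With (c), these two bounds imply $|\theta-\theta_0|\le C\rho$ for small $\rho$. Multiply the vector in the last display by $(v',0)\Gamma_N^{-1}$, and apply (A.1) and (A.2). For $\rho$ below some $\rho_0>0$,

$$|v'(\beta-\beta_0)+\Lambda(\beta,\alpha)|\le C\rho^2,\qquad \Lambda(\beta,\alpha)=\mathbb{E}\int\phi_Z\,f^T_{\beta,\alpha(Z)}\,d\nu^T. \tag{A.3}$$

Both sides are continuous in $\alpha$ in $L^1(P_Z)$. Infinitely differentiable functions are dense among the measurable functions with values in $\mathcal A_0$. So (A.3) holds for measurable $\alpha$ as well. In particular $\Lambda(\beta_0,\alpha_0)=0$.

*Step 2: The limit is a panel moment condition.* Fix $a\in\mathcal A_0$ and let

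$$\eta(z)=\int\phi_z\,\big(f^T_{\beta_0,a}-f^T_{\beta_0,\alpha_0(z)}\big)\,d\nu^T.$$

Apply (A.3) with $\beta=\beta_0$, and with $\alpha$ equal to $a$ on a set $E$ and to $\alpha_0$ elsewhere. This gives $|\int_E\eta\,dP_Z|\le CP_Z(E)^2$ whenever $P_Z(E)$ is small.

Because $P_Z$ has no atoms, any set can be split into $k$ pieces of equal probability. The integral of $\eta$ over the set is therefore at most $C/k$ in absolute value, for all large $k$. Hence $\eta=0$ almost everywhere.

Let $a$ run through a countable dense set, let $\mathcal A_0$ increase to $\mathcal A$, and use continuity in $a$. For almost every $z$, the mean of $\phi_z$ under $(\beta_0,a)$ does not depend on $a$. So $\phi_z$ differs from an element of $\Psi(\beta_0)$ by a constant. Constants affect neither $D_a$ nor $\langle\cdot,\cdot\rangle_a$.

Taking $\alpha=\alpha_0$ in (A.3) gives $\mathbb{E}[D_{\alpha_0(Z)}(\phi_Z)]=-v$. By (3.3) and the Cauchy-Schwarz inequality, for every $c$,

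$$(c'v)^2\le c'\bar I_Mc\cdot\mathbb{E}\langle\phi_Z,\phi_Z\rangle_{\alpha_0(Z)}. \tag{A.4}$$

The last factor is finite. Taking $c=v$, with $v$ arbitrary, shows that $\bar I_M$ is nonsingular.

*Step 3: The variance.* Let $\chi_z(o)$ be bounded, symmetric in $o$, and continuous in $z$ uniformly in $o$. Let $\chi_{z,(k)}$ be its Hoeffding kernels under $(\beta_0,\alpha_0(z))$. Put $t_{z,1}=T\chi_{z,(1)}$, and $t_{z,k}=\chi_{z,(k)}$ for $k\ge2$. These functions are also bounded and continuous in $z$ uniformly in $o$.

Condition on $\mathcal D$, so that the $O_j$ are independent. Let $\mathcal U$ be the collection of nonempty sets of units that are contained in some $S_i$. For $U\in\mathcal U$, let $H_U$ be the orthogonal projection on the Hoeffding component indexed by $U$. Let $t_U=t_{z,|U|}(O_U)$, evaluated at $z=Z_{\min U}$. Since $H_U\phi_i=0$ unless $U\subset S_i$,

$$\mathbb{V}(A|\mathcal D)=\sum_{U\in\mathcal U}\mathbb{E}[(H_UA)^2|\mathcal D]\ \ge\ 2\sum_i\sum_{\emptyset\ne U\subset S_i}\mathbb{E}[\phi_i\,H_Ut_U|\mathcal D]-\sum_{U\in\mathcal U}\mathbb{E}[t_U^2|\mathcal D].$$

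In the $i$th inner sum, replace every covariate value by $Z_i$, both in the kernels and in the distributions. The error is at most $\|\phi_i\|_2\varpi(\Delta_i)$. After the replacement $H_Ut_U=t_U$, and by (3.2) the inner sum equals $\langle\phi_i^s,\chi_{Z_i}\rangle_{\alpha_0(Z_i)}$.

In the last sum, charge the singleton $\{i\}$ to unit $i$, and charge each larger $U$ to one $i$ with $U\subset S_i$. Unit $i$ is charged for one singleton and for at most $\binom Tk$ sets of each size $k\ge2$. By (3.2) its total charge is at most $\langle\chi_{Z_i},\chi_{Z_i}\rangle_{\alpha_0(Z_i)}+\varpi(\Delta_i)$.

Take expectations and apply (A.1) and (A.2):

$$\lim v'V_Nv\ \ge\ \mathbb{E}\big[2\langle\phi_Z,\chi_Z\rangle_{\alpha_0(Z)}-\langle\chi_Z,\chi_Z\rangle_{\alpha_0(Z)}\big].$$

The admissible $\chi$ are dense among the symmetric functions in $L^2(P_Z\otimes\nu^T)$, and the right side is continuous in that norm. Letting $\chi\to\phi$ gives $\lim v'V_Nv\ge\mathbb{E}\langle\phi_Z,\phi_Z\rangle_{\alpha_0(Z)}$. Now use (A.4) with $c=\bar I_M^{-1}v$. □

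**Proof of Lemma 3.1:**

Replacing $h(Z_j)$ by $h(Z_x)$ in a basis multiplies its volume by $|\omega_j|$. By maximality, $|\omega_j|\le1$ for every unit $x$ that is still present when the set is removed. This is the classical argument for Fekete points. It gives $\|\omega_{\mathbb{M}}(x)\|\le J$, and it shows that the weights on the last set lie in $[-1,1]$.

At most $(RT+1)J$ units are removed, so at least $Rnq+q(2/\tau)^J$ remain. There are at most $(2/\tau)^J$ boxes, and grouping wastes fewer than $q$ units in each. Hence $Rn$ groups can be formed.

Let $u_k(x)$ be the weights of $x$ on the units $k$ of the last set. By uniqueness of coordinates, $\omega_{\mathbb{M}}(x)=\sum_ku_k(x)\,\omega_{\mathbb{M}}(k)$. Since $|u_k(x)-u_k(x')|\le\tau$ and $\|\omega_{\mathbb{M}}(k)\|\le J$, the bound $J^2\tau$ follows.

The main sets of a group are the $q$ translates of one set of size $T$, so each unit lies in $T$ of them. The differences $2^l-2^k$, $l\ne k$, are distinct and smaller than $q/2$ in absolute value. They are therefore distinct modulo $q$, and two translates cannot share two units. □

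**Proof of Lemma 3.2:**

(i) Consider a product of at most $T$ interpolation measures. Change the units at which they are evaluated to other units of the same group. By Lemma 3.1 and telescoping, the product changes by at most $TJ^{T+1}\tau$ in norm.

Pair the $l$th summand of $\Pi(j_k,\dots,j_k)$ with the $l$th summand of $\Pi(j_{k-l},\dots,j_{k-l+M})$. Both have $\delta_{j_k}$ in position $l$, so their difference obeys this bound. There are $T^2$ such pairs. The remaining terms form $T$ pairs, each with coefficient $M$. Hence

$$\|\kappa_S\|\le(T+M)TJ^{T+1}\tau\le\frac1{nq}.$$

A cluster has $nq$ main sets, so $\|\kappa_c\|\le1$.

(ii) Write $\omega_l=\delta_{x_l}+e_l$. The measure $e_l$ has norm at most $J+1$ and integrates polynomials of degree at most $P$ to zero.

Expand $\Pi(x_0,\dots,x_M)$. The product with $e_l$ for $l\in U$ and $\delta_{x_l}$ for $l\notin U$ has coefficient $(T-|U|)-M=1-|U|$. So the terms with $|U|=1$ cancel. By (3.5), the integral of $\mu$ against $\Pi(x_0,\dots,x_M)$ is $\mu(Z_{x_0},\dots,Z_{x_M})+O(\Delta^r)$.

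In $\kappa_S$ the leading term is zero for the constant tuples, and it is $\mu(Z_S)$ for the cyclic shifts. The integral of $\mu$ against $\kappa_S$ is therefore $-\mu(Z_S)+O(\Delta^r)$. □

The next lemma serves both Theorem 3.2 and Theorem 4.1. It does not use Assumption 3.1. Conditional moments given $z_0,\dots,z_M$ refer to independent draws of $O$ at these covariate values.

**Lemma A.1** (LARGE SAMPLE BEHAVIOR)
*Suppose that $\psi(\cdot\,;b,z)$ is symmetric and that the following hold uniformly in $z$.*

*(1) Near $\beta_0$, $\psi$ is twice continuously differentiable in $b$. The function and these derivatives have an envelope with bounded conditional fourth moments.*

*(2) The conditional mean $\mu_z(z_0,\dots,z_M)$ of $\psi(\cdot\,;\beta_0,z)$ vanishes when its arguments are equal, and it has mixed smoothness $r>K/2$.*

*(3) There are continuous functions $\Gamma(z)$ and $\Omega(z)$ such that, when all covariate values are within $\Delta$ of $z$, three quantities are within $\varpi(\Delta)$ of $0$, $\Gamma(z)$ and $q\,\Omega(z)$, respectively. They are $\mu_z$, the conditional mean of $\partial\psi/\partial b'$, and the conditional variance of the sum of the main terms of a group, all at $\beta_0$.*

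*If $\Gamma=\mathbb{E}\Gamma(Z)$ and $\Omega=\mathbb{E}\Omega(Z)$ are nonsingular, then conclusions (i) to (iii) of Theorem 3.2 and condition (c) of Definition 3.1 hold for all large fixed $n$.*

**Proof of Lemma A.1:**

*Bias.* We may take $r\le K$. Averaging the extra term of cluster $c$ over the draw of $S_c$ gives the integral of $\mu_{z_c}$ against $\kappa_c$. By Lemma 3.2, Hölder's inequality and (3.4),

$$|\mathbb{E}[G_N(\beta_0)|Z_1,\dots,Z_N]|\le\frac{CB}{N}\sum_{\text{blocks}}\Delta^r=O(N^{-r/K})=o(N^{-1/2}).$$

The draws are independent and $|w_c|\le1$. Given the covariates, $\sqrt N\,\mathbb{E}[G_N(\beta_0)|\mathcal D]$ therefore has variance at most $N^{-1}R\sum_{\text{blocks}}\varpi(\Delta)^2$. This tends to zero by (3.4). Hence $\sqrt N\,\mathbb{E}[G_N(\beta_0)|\mathcal D]=o_p(1)$.

*Variance.* Let $\Gamma_{\mathcal D}=\mathbb{E}[\partial G_N(\beta_0)/\partial b'|\mathcal D]$ and $\Omega_{\mathcal D}=N\,\mathbb{V}(G_N(\beta_0)|\mathcal D)$. The groups are disjoint, and they contain a fraction $\lambda=nq/(nq+TJ+1)$ of each block. By (3), (3.4) and the law of large numbers, the main terms alone give the limits $\lambda\Gamma$ and $\lambda\Omega$.

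There are at most $N/n$ extra terms. They involve disjoint sets of units and have weights at most one. Their own contributions to the two matrices are at most $C/n$, with $C$ independent of $n$. Bounding the covariance between main and extra terms by the Cauchy-Schwarz inequality,

$$|\Gamma_{\mathcal D}-\Gamma|+|\Omega_{\mathcal D}-\Omega|\le Cn^{-1/2}+o_p(1).$$

Both matrices are bounded, so the same bound holds for their expectations $\Gamma_N$ and $\Omega_N$. Fix $n$ so large that matrices within $2Cn^{-1/2}$ of $\Gamma$ and $\Omega$ are nonsingular and give a sandwich within $\delta/2$ of $V$.

*Normality.* Given $\mathcal D$, the $G_c$ are independent, and each has a bounded number of terms. By (1) and Lyapunov's theorem, the conditional law of $\Omega_{\mathcal D}^{-1/2}\sqrt NG_N(\beta_0)$ converges in probability to $\mathcal N(0,I)$.

By Chebyshev's inequality, $\partial G_N(\beta_0)/\partial b'=\Gamma_{\mathcal D}+o_p(1)$. Likewise the second derivatives of $G_N$ near $\beta_0$ are bounded by a constant with probability approaching one. On that event $b\mapsto b-\Gamma_{\mathcal D}^{-1}G_N(b)$ is a contraction of a small fixed ball around $\beta_0$. This gives the unique root and

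$$\sqrt N(\hat\beta-\beta_0)=-\Gamma_{\mathcal D}^{-1}\sqrt NG_N(\beta_0)+o_p(1).$$

The conditional mean of $G_c(\beta_0)$ is at most $\varpi(\Delta)$. With (1) and Chebyshev's inequality this gives $N^{-1}\sum_cG_c(\hat\beta)G_c(\hat\beta)'=\Omega_{\mathcal D}+o_p(1)$. Hence $\hat V=\Gamma_{\mathcal D}^{-1}\Omega_{\mathcal D}\Gamma_{\mathcal D}^{-1\prime}+o_p(1)$, and the conclusions follow. □

**Proof of Theorem 3.2:**

We check the conditions of Lemma A.1. Condition (1) holds because $f$ is bounded. Condition (3) follows from Lemma 3.1, equation (3.2), and the continuity of $f(o|\beta_0,\alpha_0(z))$ in $z$, which is uniform in $o$.

For (2), $\mu_z$ vanishes at equal arguments because the components of $\psi(\cdot\,;\beta_0,z)$ lie in $\Psi(\beta_0)$. We may take $s\le P+1$. The function $z\mapsto f(o|\beta_0,\alpha_0(z))$ has smoothness $s$, uniformly in $o$. By Taylor's theorem its integral against each $e_l$ in (3.5) is at most $C\Delta^s$. Since $\mu_z$ is multilinear in the $T$ densities, (3.5) holds with $r=2s>K/2$.

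It remains to check Definition 3.1. Give each unit with $\psi_i=0$ any $M$ neighbors from its block, or any neighbors at all if it is one of the fewer than $B$ units outside the blocks. Then (a) follows from (3.4), and (b) follows from $|w_c|\le1$. Under any $\beta$ near $\beta_0$ and any continuous $\alpha$, each term of $G_N(\beta)$ has conditional mean at most $\varpi(\Delta)$. This gives (d). □

**Proof of Theorem 3.3:**

Let $\mathcal H$ be the span of the functions $W(z)\psi(\cdot\,;\beta_0)$, with $W$ continuous and scalar and $\psi$ a smooth family. Give it the semi-inner product $\mathbb{E}\langle\cdot,\cdot\rangle_{\alpha_0(Z)}$. We first show that

$$\sup_{\chi\in\mathcal H}\mathbb{E}\big[2c'D_{\alpha_0(Z)}(\chi_Z)-\langle\chi_Z,\chi_Z\rangle_{\alpha_0(Z)}\big]=c'\bar I_Mc. \tag{A.5}$$

The left side is at most the right side by (3.3). For the converse, take a sequence of smooth families, starting with zero, whose values at $\beta_0$ are dense in $\Psi(\beta_0)$. At each $z$ choose the best of the first $k$ members. By monotone convergence the expected objective tends to $c'\bar I_Mc$ as $k\to\infty$. The indicator functions that describe this choice can be approximated in $L^2(P_Z)$ by continuous functions. This proves (A.5).

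By (A.5), the $L$ components of $\chi\mapsto\mathbb{E}D_{\alpha_0(Z)}(\chi_Z)$ have Riesz representers in the completion of $\mathcal H$, with Gram matrix $\bar I_M$. Choose the components of $\psi$ in $\mathcal H$ close to these representers.

Differentiating the identity $\mathbb{E}_{b,a}\psi(\cdot\,;b,z)=0$ in $b$ shows that the $k$th row of $\Gamma$ is minus the transpose of $\mathbb{E}D_{\alpha_0(Z)}$ applied to the $k$th component of $\psi$. So $\Gamma$ is close to $-\bar I_M$ and $\Omega$ is close to $\bar I_M$.

Now let $O$ take finitely many values. Then $\Psi(b)$ is the orthogonal complement, among symmetric functions, of the span of $\{f^T_{b,a}:a\in\mathcal A\}$. The dimension of this span is bounded and lower semicontinuous in $b$, so it is locally constant on an open dense set.

At a point of that set, choose values of $a$ that give a basis of the span. They also give a basis at nearby $b$. The orthogonal projection on $\Psi(b)$ is then smooth in $b$, and it extends every element of $\Psi(\beta_0)$ to a smooth family. □

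**Proof of Theorem 4.1:**

(i) Assumption 3.1 holds if $\nu$ has a density proportional to $e^{-|o|}$. Consider the panel with a fixed value of $(m,g)$. Put

$$A_1=\sum_l\xi_l\varepsilon_l,\qquad A_2=\sum_{k\ne l}\xi_k\varepsilon_l.$$

Let $\psi\in\Psi(\beta_0)$. Differentiating $\mathbb{E}\psi=0$ in $g$ gives $\mathbb{E}[\psi\sum_l\varepsilon_l]=0$. Differentiating in both $g$ and $m$ gives $\mathbb{E}[\psi(A_1+A_2)]=0$. The score for $\beta$ is $\sum_lX_l\varepsilon_l/\sigma^2$. Therefore

$$\sigma^2D_a(\psi)=\mathbb{E}[\psi A_1]=-\mathbb{E}[\psi A_2].$$

The variable $c'A_1$ is of pure first order in the Hoeffding decomposition, with variance $T\sigma^2c'\bar\Sigma c$. The variable $c'A_2$ is of pure second order, with variance $TM\sigma^2c'\bar\Sigma c$. Apply the Cauchy-Schwarz inequality to the first and second order terms of (3.2) separately:

$$\langle\psi,\psi\rangle_a\ \ge\ \frac{\sigma^2\,(c'D_a(\psi))^2}{c'\bar\Sigma c}\Big(1+\frac1{TM}\Big).$$

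Equality holds for $c'$ times (4.1), which at $\beta_0$ equals $c'(A_1/T-A_2/(TM))$. Hence $\bar I_M=\sigma^{-2}\bar\Sigma/(1+1/(TM))$, and Theorem 3.1 applies.

(ii) We apply Lemma A.1. Condition (1) follows from the eighth moments. The conditional mean of (4.1) at $\beta_0$ is

$$\mu(z_0,\dots,z_M)=\frac1T\sum_lm(z_l)g(z_l)-\frac1{TM}\sum_{k\ne l}m(z_k)g(z_l).$$

It is continuous and vanishes at equal arguments.

Each $e_l$ in (3.5) has total mass zero. So the only terms that survive have $U=\{k,l\}$ and are multiples of $\int m\,de_k\int g\,de_l$. Thus (3.5) holds with $r=\min(s_1,P+1)+\min(s_2,P+1)$. This exceeds $K/2$, because $s_1+s_2>K/2$ and $P+1>K/2$.

Up to an error of size $\varpi(\Delta)$ in mean square, the main terms of a group add up to

$$\sum_j\xi_j\varepsilon_j-\frac1{TM}\sum\xi_k\varepsilon_l.$$

By Lemma 3.1 the second sum runs over $qTM$ distinct ordered pairs. All the summands are uncorrelated, because $\xi$, $\varepsilon$ and $\xi\varepsilon$ have conditional mean zero. So (3) holds with

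$$\Gamma(z)=-\Sigma(z),\qquad \Omega(z)=\mathbb{E}[\xi\xi'\varepsilon^2|Z=z]+\frac{\sigma^2(z)\Sigma(z)}{TM}.$$

The expectations of both are nonsingular, because $\mathbb{E}[\xi\xi'\varepsilon^2]$ is. □

The last proof uses a theorem of Weierstrass (see Phragmén, 1885, or Hancock, 1910).

*Let $F$ be holomorphic and nonconstant near zero, and suppose that $F(u+v)$, $F(u)$ and $F(v)$ satisfy a nonzero polynomial identity. Then $F$ is algebraic over $\mathbb{C}(w)$, where $w(u)$ is $u$, or $e^{cu}$ for some complex $c\neq0$, or a Weierstrass elliptic function $\wp(u)$.*

**Proof of Theorem 5.1:**

(i) Let $p_0$ and $p_1$ be the success probabilities at $X=0$ and $X=1$. The mean of a symmetric $\psi$ is

$$\sum_{k=0}^T\binom Tk\pi^k(1-\pi)^{T-k}Q_k(p_0,p_1).$$

Here $Q_k$ is the conditional mean given that $k$ of the units have $X=1$. It is a polynomial of degree at most $T-k$ in $p_0$ and at most $k$ in $p_1$. Every such collection of polynomials arises, from symmetrized products of distinct outcomes.

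Thus $\psi\in\Psi(\beta)$ exactly when $Q_k(F(u),F(u+\beta))\equiv0$ for all $k$. If there is no nonzero relation with the stated degrees, then all $Q_k$ are zero, and so $D_a(\psi)=0$.

Otherwise, take such a relation $Q$ whose degree $k$ in $p_1$ is smallest. We have $k\ge1$ because $F$ is not constant. Set $Q_k=Q$ and set the other polynomials to zero. Then $D_a(\psi)$ is a positive multiple of $(\partial Q/\partial p_1)(F(u),F(u+\beta))$. This function of $u$ is analytic, and by the minimality of $k$ it is not identically zero. Its zeros are therefore discrete.

(ii) Let $E_r$ be the set of $\beta$ for which the functions $F(u)^iF(u+\beta)^j$, $0\le i,j\le r$, are linearly dependent. It is the zero set of their Gram determinant in $L^2[0,1]$, which is analytic in $\beta$. So each $E_r$ is either discrete or equal to $\mathbb{R}$.

Let $F$ be of algebraic type, with $w(u)=u$ or $w(u)=e^{cu}$. For every $\beta$, both $F(u)$ and $F(u+\beta)$ are algebraic over $\mathbb{R}(w(u))$, so they are algebraically dependent. Hence $\bigcup_rE_r=\mathbb{R}$, and so $E_r=\mathbb{R}$ for some $r$.

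With $M=2r-1$, part (i) gives $\bar I_M>0$ whenever $g(Z)$ is not discrete. Theorems 3.2 and 3.3 then apply at every regular $\beta_0$.

(iii) We show that $E_r=\mathbb{R}$ implies that $F$ is of algebraic type. For any other link, $\bigcup_rE_r$ is then countable. Outside this set $\bar I_M=0$ for all $M$ by part (i), and Theorem 3.1 applies.

Suppose $E_r=\mathbb{R}$. Let $\mathbb{F}$ be the field generated over $\mathbb{R}$ by the functions $\beta\mapsto F(u+\beta)$, $u\in\mathbb{R}$. Every $u$ lies in $E_r$, so $\mathbb{F}$ is algebraic over $\mathbb{R}(F(\beta))$.

Form the matrix over $\mathbb{F}$ with rows $u\in\mathbb{R}$, columns $(i,j)$ and entries $F(u)^iF(u+\beta)^j$. All its maximal minors vanish. So there are $c_{ij}\in\mathbb{F}$, not all zero, with

$$\sum_{i,j}c_{ij}(\beta)F(u)^iF(u+\beta)^j=0\qquad\text{for all }u.$$

Since $F(u)$ takes infinitely many values, the coefficient of some power of $F(u+\beta)$ is not identically zero. Hence $F(u+\beta)$ is algebraic over $\mathbb{F}(F(u))$, and therefore over $\mathbb{R}(F(u),F(\beta))$.

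By the theorem of Weierstrass, $Q(w(u),F(u))=0$ for an irreducible polynomial $Q$. By analytic continuation this holds along the real line. The polynomial $Q(\cdot,1)$ is not zero, since otherwise irreducibility would force $F\equiv1$. As $u\to\infty$ we have $F(u)\to1$, so $w(u)$ has only finitely many limit points.

This excludes $w=\wp$, and $w=e^{cu}$ with $c$ imaginary, because these functions return arbitrarily close to every value they take on the real line.

If $w=e^{cu}$, conjugation shows that $e^{cu}$ and $e^{\bar cu}$ are both algebraic over $\mathbb{C}(F)$. They are then algebraically dependent. Distinct exponentials are linearly independent, so $jc+k\bar c=0$ for some integers $j$ and $k$, not both zero. This forces $\bar c=\pm c$, so $c$ is real. Taking the real or the imaginary part of $Q$ shows that $F$ is of algebraic type.

Next let the neighbors and the $\psi_i$ depend on $X_1,\dots,X_N$. Hold $\pi$ fixed and add the $X_i$ to $\mathcal D$, whose law still does not depend on $(\beta,g)$. Up to an error covered by (A.2), the conditional mean of $\phi_i$ is a polynomial of degree at most $T$ in $F(g(Z_i))$ and $F(g(Z_i)+\beta)$. Its coefficients are bounded by $C\|\phi_i\|_2$.

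Repeat Steps 1 and 2 of the proof of Theorem 3.1, taking weak limits of these coefficients. This gives (A.3) with

$$\Lambda=\mathbb{E}\big[Q_Z\big(F(g(Z)),F(g(Z)+\beta)\big)\big],$$

where $Q_z(F(u),F(u+\beta_0))$ is constant in $u$ for almost every $z$. If $\beta_0\notin\bigcup_rE_r$, each such $Q_z$ is a constant polynomial. Then $\Lambda$ does not depend on $\beta$, which contradicts (A.3).

Finally, for the probit, as $u\to-\infty$,

$$\log\big(F(u)^iF(u+\beta)^j\big)=-(i+j)u^2/2-j\beta u+O(\log|u|).$$

For $\beta\ne0$, different pairs $(i,j)$ give different orders of decay. The functions are therefore linearly independent, and $\beta$ lies in no $E_r$. □
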